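\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\DeclareMathOperator{\logit}{logit}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\os}{\mathrm{os}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{Doubly Robust and Minimax Optimal Estimation\\ of the Survival Odds Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the proportional odds model for censored survival data with a binary treatment and a baseline that is an unspecified function of time and covariates. We assume overlap, bounded hazards, and a failure hazard bounded away from zero. We construct an estimator of the survival odds ratio that is consistent if either the baseline or the propensity score is consistently estimated, and semiparametrically efficient under the usual rate conditions. For covariates with an atomless law we determine the minimax rate in terms of the errors of black-box nuisance estimates. It shows that root-$n$ double robustness is impossible: in a randomized trial the minimax rate is $n^{-1/3}$, or $n^{-k/(2k+1)}$ if the hazards have $k-1$ bounded derivatives in time. The results hold throughout the $G^\rho$ family with $\rho\ge0$, which includes proportional hazards.
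\end{abstract}

\section{Introduction}

The survival odds ratio compares two treatments without conditioning on risk sets, and so avoids a common objection to the hazard ratio \citep{hernan}. Its estimation is well understood when the covariates enter the proportional odds model linearly \citep{bennett,murphy}. \citet{rbx} let the baseline odds be an arbitrary function of time and covariates. They described the efficient score through an integro-differential equation, and proposed it as a starting point for doubly robust estimation. They left open how to compute the score, how the resulting estimator behaves, and whether a doubly robust estimator exists.

Doubly robust estimators are available for the hazard difference \citep{dukes} and for the survival and cumulative incidence ratios \citep{zhao}. The odds ratio is harder because it is not collapsible. For a binary outcome a correct propensity score does not protect against a wrong outcome model \citep{rr}. One has to model the treatment given the outcome instead \citep{ttrr}, and that distribution is unknown even in a randomized trial. In the framework of \citet{bkw}, where the nuisance estimates are black boxes known only through their errors, \citet{js} showed that the average log odds difference cannot be estimated better than the squared error of the outcome model. There, double machine learning \citep{dml} is optimal. For proportional hazards with a covariate-dependent baseline, \citet{flexi} develop inference under compositional smoothness of that baseline.

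In this paper we answer the three questions of \citet{rbx}, and find that the survival odds ratio follows neither the collapsible nor the binary case. Let $\eps_R$, $\eps_\pi$ and $\eps_c$ be the errors in the baseline, the propensity score and the censoring hazard. Under the boundedness conditions below, and for covariates with an atomless law, the minimax rate is
\begin{equation}\label{intro}
n^{-1/2}+\eps_R\eps_\pi+\left\{\frac{\eps_R(\eps_R+\eps_c)}{n}\right\}^{1/3}.
\end{equation}
Theorem \ref{thm:rate} proves this and its analogue for hazards that are smooth in time. The usual bound for double machine learning has $\eps_R(\eps_R+\eps_c)$ in place of the last term. The last term of \eqref{intro} tends to zero even when the baseline and the censoring model are both wrong, so a correct propensity score is enough for consistency. Solving the efficient score equation does not give this protection. Theorem \ref{thm:adapt} gives one estimator that is efficient when the errors are small, and that attains the minimax rate up to a power of $\log\log n$ without knowing them. Theorem \ref{thm:no} shows that root-$n$ double robustness fails even pointwise, and that the $\log\log n$ cannot be removed in the setting of \eqref{intro}.

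The estimator relies on early failures, among which selection has had little time to act. This idea comes from the identification theory of mixed proportional hazards models \citep{elbers,ridder}. In the two-sample version of those models, \citet{klaassen} proved that uniform root-$n$ consistency is impossible. We combine the idea with orthogonal scores and prove matching lower bounds in all three nuisance errors. Improvements on double machine learning by other means are given by \citet{jms}, who use assumptions on the treatment noise, and \citet{gu}, who use the function class of the learner.

\subsection{Model and notation}

Let $T$ and $C$ be the failure and censoring times, $A\in\{0,1\}$ the treatment, and $Z$ the covariates, with law $P_Z$ on any measurable space. We assume $C\perp T\mid A,Z$, and scale time so that follow-up ends at $1$. The data are $n$ independent copies of $(X,\delta,A,Z)$, where $X=\min(T,C,1)$ and $\delta=1\{T\le \min(C,1)\}$. Write $N(t)=1\{X\le t,\delta=1\}$, $Y(t)=1\{X\ge t\}$, and $\Pn$ for the sample mean.

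For a known $\rho\ge0$, the model for the conditional survival function is
\begin{equation}\label{model}
S(t\mid A,Z)=\Psi\{e^{-\beta A}R(t,Z)\},\qquad \Psi(x)=(1+\rho x)^{-1/\rho},\qquad R(t,Z)=\int_0^t r(u,Z)\,du,
\end{equation}
with $\Psi(x)=e^{-x}$ when $\rho=0$. This is the $G^\rho$ family \citep{hf}. For $\rho=1$ it is the model $\logit S(t\mid A,Z)=\beta A-G(t,Z)$ of \citet{rbx}, with $G=\log R$, and $\beta$ is the log survival odds ratio. For $\rho=0$, $-\beta$ is the log hazard ratio.

Let $\pi(Z)=P(A=1\mid Z)$, $\pi_1=\pi$ and $\pi_0=1-\pi$. Let $\lambda_c$, $\Lambda_c$ and $S_c$ be the conditional hazard, cumulative hazard and survival function of $C$. Suppressing $Z$, put
\[
S_a(t)=S(t\mid a,Z),\qquad q_a(t)=e^{\beta a}+\rho R(t),\qquad y_a(t)=\pi_aS_a(t)S_c(t\mid a,Z).
\]
The failure hazard in arm $a$ is $\lambda_a=r/q_a$, and $M(t)=N(t)-\int_0^tY\lambda_A\,du$ is a martingale. The nuisance parameter is $\eta=(r,\pi,\lambda_c)$, and $\hat\eta$ is an estimate of it. We treat $\hat\eta$ as fixed, as when it is fitted on an independent sample. Fix an integer $k\ge1$ and a constant $K>2$.

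\begin{assumption}\label{ass}
We have $|\beta|\le K$. The components of $\eta$ are measurable, $r$ and $\lambda_c$ are $k-1$ times continuously differentiable in $t\in[0,1]$, and
\[
K^{-1}\le\pi\le1-K^{-1},\qquad r\ge K^{-1},\qquad \lambda_c\ge0,\qquad |\partial_t^jr|\le K,\quad |\partial_t^j\lambda_c|\le K\quad(0\le j<k).
\]
The estimate $\hat\eta$ satisfies the same conditions.
\end{assumption}

Assumption \ref{ass} is in force throughout. It asks for no smoothness in $Z$, and for $k=1$ no differentiability of the hazards. A component of $\eta$ is called \emph{interior} if it satisfies its inequalities with a uniform positive margin. For a function $g(t,Z)$ define
\[
\|g\|_0=\sup_{0\le t\le1}\{Eg^2(t,Z)\}^{1/2},\qquad \|g\|=\max_{0\le j<k}\|\partial_t^jg\|_0,
\]
taking also the maximum over the two arms in the case of $\lambda_c$. Given $P_Z$, $\hat\eta$ and $\eps=(\eps_R,\eps_\pi,\eps_c)\in[0,2K]^3$, let $\mathcal P(\eps)$ be the set of laws in model \eqref{model} that satisfy Assumption \ref{ass} and
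\[
\|\hat r-r\|\le\eps_R,\qquad \|\hat\pi-\pi\|\le\eps_\pi,\qquad \|\hat\lambda_c-\lambda_c\|\le\eps_c .
\]
An error bound equal to $2K$ imposes no restriction. We abbreviate
\[
\gamma=\eps_R(\eps_R+\eps_c),\qquad
\Rem=\|\hat r-r\|_0\big(\|\hat r-r\|_0+\|\hat\pi-\pi\|_0+\|\hat\lambda_c-\lambda_c\|_0\big).
\]
The constants in $\lesssim$ depend only on $(\rho,k,K)$. In lower bounds they may also depend on the margins and on the nonzero value of $\beta$ at which the bound is taken.

\section{Minimax rate}

For a trial value $b$ of $\beta$, let $\hat q_a$, $\hat S_a$, $\hat\lambda_a$, $\hat y_a$ and $\hat M$ be computed from $(b,\hat\eta)$. Define
\begin{equation}\label{D}
D(t;b)=(-1)^A\,\hat q_A(t)\int_0^t\frac{d\hat M(u)}{\hat y_A(u)} .
\end{equation}
This is a contrast of the usual augmentation terms for the two survival curves at time $t$ \citep{westling}, weighted so that an error in $R$ cancels to first order. Each $t$ gives an estimating function for $\beta$. Its slope and its variance are of order $t$, while the bias due to non-collapsibility and censoring is of order $t^2$. We therefore extrapolate $D(t;b)/t$ to time zero:
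\[
U_h(b)=\sum_{j=1}^k(-1)^{j-1}\binom kj\frac{D(jh;b)}{jh},\qquad 0<h\le 1/k .
\]
For $k=1$ this is just $D(h;b)/h$. Let $\hat\beta_h$ be the smallest minimizer of $|\Pn U_h(b)|$ over $|b|\le K$.

\begin{lemma}\label{lem:window}
There are positive constants $h_0$ and $c_1$, depending only on $(\rho,k,K)$, such that for all $P\in\mathcal P(\eps)$, $0<h\le h_0$ and $\nu\ge1$, with probability at least $1-e^{-\nu}$,
\[
|\hat\beta_h-\beta|\le c_1\left\{\min\big(\eps_R\eps_\pi+\gamma h^k,\ \Rem\big)+\sqrt{\frac{\nu}{nh}}\right\}.
\]
\end{lemma}

Our main result is that the best choice of $h$ gives the optimal rate.

\begin{theorem}\label{thm:rate}
Under Assumption \ref{ass}, let
\[
\psi_n(\eps)=n^{-1/2}+\eps_R\eps_\pi+\{\eps_R(\eps_R+\eps_c)\}^{1/(2k+1)}\,n^{-k/(2k+1)} .
\]
\begin{enumerate}
\item[(a)] With $h=\min\{h_0,(n\gamma^2)^{-1/(2k+1)}\}$, we have $\sup_{P\in\mathcal P(\eps)}E|\hat\beta_h-\beta|\lesssim\psi_n(\eps)$.
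\item[(b)] Suppose that $P_Z$ is atomless and that the components of $\hat\eta$ are interior. There is $c>0$, not depending on $n$ or $\eps$, such that every estimator $\check\beta$ satisfies
\[
\sup_{P\in\mathcal P(\eps)}P\{|\check\beta-\beta|\ge c\,\psi_n(\eps)\}\ge1/3 .
\]
The estimator may use $P_Z$, $\hat\eta$ and $\eps$. A component of $\hat\eta$ whose error bound is zero need not be interior.
\end{enumerate}
\end{theorem}

In a randomized trial $\eps_\pi=0$. If nothing is known about the baseline beyond Assumption \ref{ass}, the minimax rate is then $n^{-k/(2k+1)}$. It is the same in every covariate dimension, and the same whether the censoring hazard is known or unknown. Any consistent estimate of the baseline improves it. For example, if $k=1$ and $\eps_R=\eps_c=n^{-1/8}$, the rate is $n^{-5/12}$, whereas the usual bound for double machine learning is $n^{-1/4}$.

\section{Efficient and doubly robust estimator}

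We first put the efficient score in a computable form. For a given $Z$ it requires one initial value problem for a pair of linear ordinary differential equations, which is written out in Appendix A. Related reductions are known for the uncensored two-sample problem \citep{wu} and for transformation models with a common baseline \citep{dabrowska}. We do not start from the equation in Lemma 2 of \citet{rbx}, because the integration by parts in its proof omits a boundary term at the end of follow-up.

\begin{lemma}\label{lem:eff}
Let $\phi$, $p$ and $f$ be defined by \eqref{ode}. The efficient score and the information for $\beta$ in model \eqref{model} are
\begin{equation}\label{Seff}
S_\eff=\frac{(-1)^A}{p(0)}\int_0^1\frac{\rho\phi+q_Af}{y_A}\,dM,\qquad I=E\left\{\frac{\phi(0)}{p(0)}\right\}>0 .
\end{equation}
\end{lemma}

Let $\hat S_\eff(b)$ and $\hat I(b)$ denote $S_\eff$ and $\phi(0)/p(0)$ computed from $(b,\hat\eta)$. The efficient score is not itself doubly robust.

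\begin{lemma}\label{lem:fail}
Suppose that $0<|\beta|<K$, $\hat\pi=\pi$, $\hat\lambda_c=\lambda_c$, and $\hat r$ is interior. There are an integer $m\ge1$ and $c>0$ such that, if $R=\hat R+\sigma t^m$ with $\sigma>0$ sufficiently small, every root of $\Pn\hat S_\eff(b)=0$ in $[-K,K]$ is at distance at least $c\sigma^2-O_p(n^{-1/2})$ from $\beta$.
\end{lemma}

Here $\|\hat r-r\|$ is of order $\sigma$. So in a randomized trial with known censoring the efficient score equation can be inconsistent, and it misses the minimax rate whenever $n^{1/4}\eps_R\to\infty$.

To repair this we compare an efficient estimator with the estimators $\hat\beta_h$, following the principle of \citet{lepski}. For $n\ge16$ let $\ell_n=2\log\log n$.
\begin{enumerate}
\item Compute the one-step estimator $\hat\beta_\os=\hat\beta_{h_0}+\Pn\hat S_\eff(\hat\beta_{h_0})/\Pn\hat I(\hat\beta_{h_0})$.
\item For $j=0,\dots,J=\lceil\log_2n\rceil$, put $h_j=2^{-j}h_0$ and $s_j=\{\ell_n/(nh_j)\}^{1/2}$. Let $\mathcal I_j$ be the closed interval with center $\hat\beta_{h_j}$ and half-length $2c_1s_j$.
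\item Start at $\hat\beta_\os$. Move to the nearest point of $\mathcal I_0$, then to the nearest point of $\mathcal I_1$, and so on up to $\mathcal I_J$. Call the result $\hat\beta$.
\end{enumerate}
None of these steps uses $\eps$.

\begin{theorem}\label{thm:adapt}
Under Assumption \ref{ass} the following hold, where $\hat\eta$ may change with $n$.
\begin{enumerate}
\item[(a)] Uniformly over $P_Z$, $\hat\eta$, $\eps$ and $P\in\mathcal P(\eps)$,
\[
\hat\beta-\beta=O_p\left\{n^{-1/2}+\eps_R\eps_\pi+\gamma^{1/(2k+1)}\left(\frac{\log\log n}{n}\right)^{k/(2k+1)}\right\}.
\]
In particular, $\hat\beta$ is consistent if either $\eps_R\to0$ or $\eps_\pi\to0$, whatever the value of $\eps_c$.
\item[(b)] If $\Rem=O(n^{-1/2})$, then $\hat\beta-\beta=O_p(n^{-1/2})$.
\item[(c)] Fix $P$. If $\Rem=o(n^{-1/2})$ and all three components of $\hat\eta-\eta$ tend to zero in $\|\cdot\|_0$, then
\[
\sqrt n(\hat\beta-\beta)=I^{-1}\sqrt n\,\Pn S_\eff+o_p(1)\ \rightsquigarrow\ N(0,I^{-1}),
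\]
and $\Pn\hat I(\hat\beta_{h_0})\to I$ in probability.
\end{enumerate}
\end{theorem}

Part (b) covers a baseline estimated at the parametric rate, with the other two models wrong. Part (c) applies if all three errors are $o(n^{-1/4})$. With a single sample, one fits $\hat\eta$ on each half, computes $\hat\beta$ on the other half, and averages the two results. Conditioning on the training half shows that the conclusions persist when the rate conditions hold in probability, with no loss of efficiency in (c).

Double robustness is traditionally stated at each fixed law, which a minimax bound does not address. The next theorem excludes root-$n$ double robustness in that sense too.

\begin{theorem}\label{thm:no}
Fix an atomless $P_Z$, and $\pi$ and $\lambda_c$ as in Assumption \ref{ass}, all known. Let $\Theta$ be the set of $(\beta,r)$ with $|\beta|<K$ and $r$ interior, with the norm $|\beta|+\max_{j<k}\sup_{t,z}|\partial_t^jr|$. Let $\check\beta_n$ be any sequence of estimators.
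\begin{enumerate}
\item[(a)] Let $0<a_n=o(n^{-k/(2k+1)})$. The points of $\Theta$ at which $\check\beta_n-\beta=O_p(a_n)$ form a set of first category. In particular, $\check\beta_n$ fails to be root-$n$ consistent on a dense subset of $\Theta$.
\item[(b)] Let $k=1$, and suppose that $\check\beta_n$ is root-$n$ consistent at a point $(\beta^*,r^*)\in\Theta$ with $\beta^*\ne0$. Take $\hat\eta=(r^*,\pi,\lambda_c)$. There is $c>0$ such that, for each large $n$, some $\eps_R>0$ and some $P\in\mathcal P(\eps_R,0,0)$ satisfy
\[
P\big\{|\check\beta_n-\beta|\ge c\,(\eps_R^2\,n^{-1}\log\log n)^{1/3}\big\}\ge1/2 .
\]
\end{enumerate}
\end{theorem}

Part (a) is in the spirit of \citet{rb}. Part (b) shows that the iterated logarithm in Theorem \ref{thm:adapt} is necessary when $k=1$. A similar price for adaptation arises in tail index estimation \citep{ck}. Appendices B and C contain the proofs.

\section{Final remarks}

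The survival odds ratio has a doubly robust estimator, but the two kinds of protection are unequal. A correct parametric baseline gives the root-$n$ rate. A correct propensity score alone gives a slower rate, and no finite amount of smoothness in time closes the gap. There is no conflict with the lower bound of \citet{js}. Model \eqref{model} identifies $\beta$ separately at every time, so one can choose among orthogonal scores and accept more variance in return for less bias.

The protection has two requirements that matter in applications. Failures must be observable near time zero, and the treatment effect must be constant down to time zero. With a delayed effect, the estimators with small $h$ would reflect only the early effect. Also, $h_0$ and $c_1$ are worst-case constants that depend on $K$, and $k$ is taken as known. We have not studied their choice in finite samples. Finally, our impossibility results concern the propensity score and the censoring law. They do not cover robustness to a model for the treatment given the outcome.

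\section*{Appendix}

\subsection*{Appendix A. Formulas}

A prime on a function of time denotes $\partial_t$. For fixed $Z$, put $\alpha_j=q_0^j/y_0+q_1^j/y_1$ for $j=-1,0,1$. The functions in Lemma \ref{lem:eff} solve, backward from $t=1$,
\begin{equation}\label{ode}
\phi'=-rf,\qquad p'=-\rho r(\rho\alpha_{-1}\phi+\alpha_0f),\qquad f=\frac{p-\rho\alpha_0\phi}{\alpha_1},\qquad \phi(1)=0,\quad p(1)=1 .
\end{equation}
This is a linear system in $(\phi,p)$ with continuous bounded coefficients, so it has a unique solution.

\subsection*{Appendix B. Proofs of the main results}

The proofs use Lemmas \ref{lem:bias}--\ref{lem:pairs}, which are proved independently in Appendix C.

\begin{proof}[Proof of Lemma \ref{lem:window}]
Since $E\{1(A=a)Y(u)\mid Z\}=y_a(u)$,
\begin{equation}\label{mean}
E\{D(t;b)\mid Z\}=\sum_{a=0}^1(-1)^a\hat q_a(t)\int_0^t\frac{y_a}{\hat y_a}\left(\frac r{q_a}-\frac{\hat r}{\hat q_a}\right)du .
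\end{equation}
Only the term $a=1$ depends on $b$. On $[0,t]$ we have $\hat q_1=e^b+O(t)$, $q_1=e^\beta+O(t)$ and $y_1/\hat y_1=\pi/\hat\pi+O(t)$, and the derivatives of these remainders in $b$ are also $O(t)$. Hence
\[
\partial_bE\{D(t;b)\mid Z\}=-e^{b-\beta}(\pi/\hat\pi)R(t)+O(t^2).
\]
The sum $\sum_j(-1)^{j-1}\binom kjR(jh)/(jh)$ is at least $1/K$ if $k=1$, and equals $r(0)+O(h)$ if $k\ge2$. Put $u_h(b)=EU_h(b)$. We can therefore choose $h_0\le1/k$ so that $-\partial_bu_h(b)\gtrsim1$ for $h\le h_0$ and $|b|\le K$.

Let $\xi=\sup_{|b|\le K}|\Pn U_h(b)-u_h(b)|$. The definition of $\hat\beta_h$ gives $|u_h(\hat\beta_h)|\le|u_h(\beta)|+2\xi$, so
\[
|\hat\beta_h-\beta|\lesssim|u_h(\beta)|+\xi .
\]
By Lemma \ref{lem:bias}, $|u_h(\beta)|\lesssim\min(\eps_R\eps_\pi+\gamma h^k,\Rem)$. For the random term,
\[
\xi\le|(\Pn-E)U_h(0)|+\int_{-K}^K|(\Pn-E)\partial_bU_h(b)|\,db .
\]
Now $|U_h|+|\partial_bU_h|\lesssim1+N(kh)/h$. This envelope is $O(1/h)$ and has second moment $O(1/h)$. The moment form of Bernstein's inequality and Minkowski's inequality give
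\[
(E\xi^\nu)^{1/\nu}\lesssim\{\nu/(nh)\}^{1/2}+\nu/(nh).
\]
For $\nu\le nh$ the result follows from Markov's inequality. For $\nu>nh$ it follows from $|\hat\beta_h-\beta|\le2K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Integrating the tail bound of Lemma \ref{lem:window} gives $E|\hat\beta_h-\beta|\lesssim\eps_R\eps_\pi+\gamma h^k+(nh)^{-1/2}$, and (a) follows.

For (b) it suffices to obtain each of the following four lower bounds separately:
\[
n^{-1/2},\qquad \eps_R\eps_\pi,\qquad (\eps_R^2n^{-k})^{1/(2k+1)},\qquad (\eps_R\eps_cn^{-k})^{1/(2k+1)} .
\]
Terms equal to zero are ignored. Two laws with nuisance parameter $\hat\eta$, and with $\beta=1$ and $\beta=1+d$, have divergence $O(d^2)$ by \eqref{kl}. Taking $d$ to be a small multiple of $n^{-1/2}$ in Lemma \ref{lem:types} gives the first bound.

For the others apply Lemma \ref{lem:pairs} with $\beta^*=1$ and $\eta^*=\hat\eta$. Let $\sigma$ be a small multiple of $\eps_R$. Let $\kappa$ be a small multiple of $\eps_c$ in case (ii), and of $\eps_\pi$ in case (iii). The perturbed components are interior, so all selections from the resulting populations lie in $\mathcal P(\eps)$. Case (iii) and Lemma \ref{lem:types} give the second bound.

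Put $\gamma_*=\sigma^2$ in case (i) and $\gamma_*=\sigma\kappa$ in case (ii). If $n\gamma_*^2<1$, then $(\gamma_*n^{-k})^{1/(2k+1)}\le n^{-1/2}$ and the first bound suffices. Otherwise let $h$ be a small multiple of $(n\gamma_*^2)^{-1/(2k+1)}$. Since $n\KL\lesssim n\gamma_*^2h^{2k+1}$, this makes $n\KL\le1/8$, while $d\gtrsim(\gamma_*n^{-k})^{1/(2k+1)}$. Lemma \ref{lem:types} gives the last two bounds.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eff}]
Eliminating $f$ from \eqref{ode} gives
\[
-\phi'=-\frac{\rho r\alpha_0}{\alpha_1}\phi+\frac r{\alpha_1}p,\qquad
-p'=\rho^2r\left(\alpha_{-1}-\frac{\alpha_0^2}{\alpha_1}\right)\phi+\frac{\rho r\alpha_0}{\alpha_1}p .
\]
By the Cauchy--Schwarz inequality $\alpha_0^2\le\alpha_1\alpha_{-1}$. In reversed time the off-diagonal coefficients are thus nonnegative, so $\phi,p\ge0$. The second equation then gives $p\ge1$, and the first gives $\phi(0)\gtrsim1$. By Gronwall's inequality $\phi$, $p$, $f$ and $f'$ are uniformly bounded. In particular $\phi(0)/p(0)\gtrsim1$.

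Put $H_a=\rho\phi+q_af$. Since $q_a'=\rho r$, we have $H_a'=q_af'$ and $H_a(1)=q_a(1)f(1)$. Let $V$ be the right side of the first formula in \eqref{Seff}, and let $D(t)$ be \eqref{D} at the true parameters. Fubini's theorem gives
\begin{equation}\label{rep}
V=\frac1{p(0)}\left\{f(1)D(1)-\int_0^1f'(t)D(t)\,dt\right\}.
\end{equation}

A perturbation of $R$ in a direction $\zeta(t,Z)$, with $\zeta(0,Z)=0$, changes $\lambda_a$ by $(\zeta/q_a)'$ to first order. Its score and the score for $\beta$ are
\[
S_\zeta=\int_0^1\frac{(\zeta/q_A)'}{\lambda_A}\,dM,\qquad
S_\beta=-A\int_0^1\frac{e^\beta}{q_1}\,dM=-A\int_0^1\frac{(R/q_1)'}{\lambda_1}\,dM .
\]
The scores for the censoring law and for the law of $(A,Z)$ are orthogonal to all such integrals \citep{tsiatis}. The martingale covariance formula gives
\[
E\{D(t)S_\zeta\mid Z\}=\sum_a(-1)^aq_a(t)\int_0^t(\zeta/q_a)'\,du=0 .
\]
By \eqref{rep}, $V$ is orthogonal to the nuisance tangent space.

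It remains to check that $V-S_\beta$ is a nuisance score. Put $g_a=(-1)^aH_a/\{p(0)y_a\}$ and $v_a(t)=\int_0^tg_a\lambda_a\,du$, so that $V=\int_0^1(v_A'/\lambda_A)\,dM$. By \eqref{ode}, $g_0-g_1=p/p(0)$ and $\rho(v_0-v_1)=1-p/p(0)$. Therefore
\[
(q_0v_0-q_1v_1)'=r\{\rho(v_0-v_1)+g_0-g_1\}=r .
\]
With $\zeta=q_0v_0$ we get $v_a=(\zeta-aR)/q_a$. Hence $V=S_\beta+S_\zeta$, and $V$ is the efficient score. Finally,
\[
E(VS_\beta\mid Z)=\frac{e^\beta}{p(0)}\int_0^1\frac{rH_1}{q_1^2}\,dt=-\frac{e^\beta}{p(0)}\int_0^1\left(\frac\phi{q_1}\right)'dt=\frac{\phi(0)}{p(0)} .\qedhere
\]
\end{proof}

The bounds in this proof and the identity \eqref{rep} apply equally to the quantities computed from $(b,\hat\eta)$. Differentiating \eqref{ode} in $b$ shows also that $\hat S_\eff(b)$, $\hat I(b)$ and their first two derivatives in $b$ are uniformly bounded for $|b|\le K$. We use these facts in the next two proofs.

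\begin{proof}[Proof of Lemma \ref{lem:fail}]
By \eqref{rep} and Lemma \ref{lem:bias}(c), with $Q=Q_1-Q_0$,
\[
E\{\hat S_\eff(\beta)\mid Z\}=\frac{\sigma^2}{\hat p(0)}\left\{\hat f(1)Q(1)-\int_0^1\hat f'(t)Q(t)t^{2m}\,dt\right\}.
\]
For small $\sigma$, $Q$ is bounded, bounded away from zero, and has the sign of $-\beta$. Also $\hat f(1)=1/\hat\alpha_1(1)\gtrsim1$, and the integral is $O(1/m)$. Fixing $m$ large gives $|E\hat S_\eff(\beta)|\gtrsim\sigma^2$. The result follows because $(\Pn-E)\hat S_\eff(\beta)=O_p(n^{-1/2})$ and $\hat S_\eff$ is Lipschitz in $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
Lemma \ref{lem:window} gives $\hat\beta_{h_0}-\beta=O_p(n^{-1/2}+\Rem)$. By \eqref{rep} and Lemma \ref{lem:bias}(a), $|E\hat S_\eff(\beta)|\lesssim\Rem$. Since $\hat S_\eff$ is bounded and Lipschitz in $b$, and $\hat I\gtrsim1$, we have uniformly
\begin{equation}\label{osrate}
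\hat\beta_\os-\beta=O_p(n^{-1/2}+\Rem),\qquad \Rem\le\eps_R\eps_\pi+\gamma .
\end{equation}
We work on the event that the bound of Lemma \ref{lem:window} holds with $\nu=\ell_n$ for all of $h_0,\dots,h_J$. Its complement has probability at most $(J+1)(\log n)^{-2}$, which tends to zero.

(a) Let $i$ be the least $j$ with $\gamma h_j^k\le s_j$. It exists for large $n$, because $\gamma\le8K^2$, $h_J\le1/n$ and $s_J\ge1$. For $j\ge i$, the distance from $\beta$ to $\mathcal I_j$ is at most $c_1\eps_R\eps_\pi$. Moving a point $x$ to the nearest point of an interval $\mathcal I$ leaves it within $\max\{|x-\beta|,\mathrm{dist}(\beta,\mathcal I)\}$ of $\beta$.

Write $\bar\gamma=\gamma^{1/(2k+1)}(\ell_n/n)^{k/(2k+1)}$. If $i=0$, then $|\hat\beta-\beta|\le|\hat\beta_\os-\beta|+c_1\eps_R\eps_\pi$. In this case $\gamma\lesssim(\ell_n/n)^{1/2}$, so $\gamma\lesssim\bar\gamma$, and \eqref{osrate} gives the claim. If $i\ge1$, every point of $\mathcal I_i$ is within $c_1(\eps_R\eps_\pi+4s_i)$ of $\beta$, and the later steps preserve this bound. The inequality $\gamma h_{i-1}^k>s_{i-1}$ gives $h_i^{2k+1}\gtrsim\ell_n/(n\gamma^2)$, and hence $s_i\lesssim\bar\gamma$.

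(b) We have $|\hat\beta_\os-\hat\beta_{h_j}|\le c_1s_j+O_p(n^{-1/2})$ simultaneously in $j$, and $\sqrt n\min_js_j\to\infty$. With probability tending to one, $\hat\beta_\os$ therefore lies in every $\mathcal I_j$, and $\hat\beta=\hat\beta_\os$. Now apply \eqref{osrate}.

(c) By the proof of (b) it suffices to treat $\hat\beta_\os$. Let
\[
W(Z)=|\hat\pi-\pi|+\int_0^1\Big\{|\hat r-r|+\sum_a|\hat\lambda_c-\lambda_c|(t\mid a,Z)\Big\}\,dt ,
\]
so that $EW^2\to0$. Replacing $\eta$ by $\hat\eta$ changes $q_a$, $y_a$ and their derivatives in $b$ by $O(W)$, uniformly in $t$. It changes the coefficients of \eqref{ode} and their derivatives in $b$ by $O(W)$ in $L^1[0,1]$. By Gronwall's inequality, $\hat S_\eff(\beta)$, $\partial_b\hat S_\eff(\beta)$ and $\hat I(\beta)$ are within $O(W)$ of their values at $\hat\eta=\eta$. At $\hat\eta=\eta$, the term that comes from differentiating the integrand of \eqref{Seff} has mean zero, so
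\[
E\,\partial_b\hat S_\eff(\beta)=-E\int_0^1g_AY\,\partial_\beta\lambda_A\,dt=-E(S_\eff S_\beta)=-I .
\]
It follows that $\Pn\partial_b\hat S_\eff(\beta)\to-I$ and $\Pn\hat I(\hat\beta_{h_0})\to I$ in probability. The difference $\hat S_\eff(\beta)-S_\eff$ has mean $O(\Rem)=o(n^{-1/2})$ and variance $o(1)$. As $\hat\beta_{h_0}-\beta=O_p(n^{-1/2})$, a Taylor expansion gives
\[
\Pn\hat S_\eff(\hat\beta_{h_0})=\Pn S_\eff-I(\hat\beta_{h_0}-\beta)+o_p(n^{-1/2}).
\]
Substituting this in the definition of $\hat\beta_\os$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:no}]
(a) The set $\Theta$ is open in a Banach space, so Baire's theorem applies to it. For an integer $m\ge1$, let $F_m$ be the set of points at which $P(|\check\beta_n-\beta|>ma_n)\le1/4$ for all $n\ge m$. Convergence in $\Theta$ implies convergence in total variation of the law of a sample of fixed size. Together with Fatou's lemma, this shows that $F_m$ is closed. Every point at which $\check\beta_n-\beta=O_p(a_n)$ lies in some $F_m$. So it suffices to show that $F_m$ contains no ball.

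Suppose that it does. We may take the center $(\beta^*,r^*)$ to have $\beta^*\ne0$. Apply Lemma \ref{lem:pairs}(i) with a small fixed $\sigma$, and with $h$ a small multiple of $n^{-1/(2k+1)}$. All selections lie in the ball. By Lemma \ref{lem:types}, for each large $n$ one of them has $P\{|\check\beta_n-\beta|\ge cn^{-k/(2k+1)}\}\ge1/3$, where $c>0$ is fixed. This contradicts the definition of $F_m$.

(b) Write $\ell=\ell_n$, and let $P^*$ be the law at $(\beta^*,r^*)$. In this proof put $h_j=\ell^{-4j}$ for $1\le j\le L$, where $L$ is the largest integer with $h_L\ge n^{-1/4}$. Thus $L$ is of order $\log n/\log\ell$. For a small constant $c'>0$, define
\[
d_j=\left(\frac{c'\ell}{nh_j}\right)^{1/2},\qquad \sigma_j^2=\frac{d_j}{h_j}.
\]
Then $\max_j\sigma_j\to0$, $\sqrt n\min_jd_j\to\infty$ and $d_j^3=c'\sigma_j^2\ell/n$.

Lemma \ref{lem:pairs}(iv) gives populations $\bar P_j$ whose parameters are at distance $d_j$ from $\beta^*$. Their uncensored likelihood ratios $1+\chi_j$ satisfy
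\[
n|E^*(\chi_i\chi_j)|\lesssim nd_id_j\min(h_i,h_j)=c'\ell^{\,1-2|i-j|}.
\]
For uncensored data, the chi-squared divergence of $L^{-1}\sum_j\bar P_j^{\,n}$ from $(P^*)^n$ is therefore
\[
L^{-2}\sum_{i,j}\{1+E^*(\chi_i\chi_j)\}^n-1\le L^{-1}e^{O(c'\ell)}+e^{O(1/\ell)}-1 .
\]
This tends to zero if $c'$ is small. The censoring law is the same throughout, so censoring cannot increase the divergence.

The event $\{|\check\beta_n-\beta^*|\le\min_jd_j/2\}$ has probability tending to one under $(P^*)^n$, and hence under the mixture. By Lemma \ref{lem:types} it has probability at least $1/2$ under some selection from some $\bar P_j$. On this event the error is at least $d_j/2$. The selection lies in $\mathcal P(\eps_R,0,0)$ with $\eps_R$ a constant multiple of $\sigma_j$, which proves (b).
\end{proof}

\subsection*{Appendix C. Additional lemmas}

The first lemma describes the bias of \eqref{D} at the true $\beta$.

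\begin{lemma}\label{lem:bias}
Let $P\in\mathcal P(\eps)$ and $B(t)=E\{D(t;\beta)\mid Z\}$.
\begin{enumerate}
\item[(a)] $E|B(t)|\lesssim t\,\Rem$.
\item[(b)] $|EU_h(\beta)|\lesssim\eps_R\eps_\pi+\gamma h^k$ for $0<h\le1/k$.
\item[(c)] If $\hat\pi=\pi$ and $\hat\lambda_c=\lambda_c$, then $B=(R-\hat R)^2(Q_1-Q_0)$. Here $Q_a$ is a smooth function of $(\beta,R,\hat R)$ that equals $(1+\rho)/(2q_a)$ when $R=\hat R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta=R-\hat R$, $\Delta_a=1-S_a/\hat S_a$ and $\omega_a=\pi_aS_c/(\hat\pi_a\hat S_c)$, with the censoring functions taken in arm $a$. The integrand in \eqref{mean} at $b=\beta$ is $\omega_a\Delta_a'$. The first two derivatives of $\Psi$ are $-\Psi/(1+\rho x)$ and $(1+\rho)\Psi/(1+\rho x)^2$. Taylor's formula with integral remainder thus gives $\hat q_a\Delta_a=\zeta-\zeta^2Q_a$, with $Q_a$ as in (c). The linear term cancels between the arms, and $B=B_1+B_2$ with
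\begin{align*}
B_1(t)&=\sum_a(-1)^a\{\omega_a(0)-1\}\hat q_a\Delta_a,\\
B_2(t)&=\zeta^2(Q_1-Q_0)+\sum_a(-1)^a\hat q_a(t)\int_0^t\{\omega_a-\omega_a(0)\}\Delta_a'\,du .
\end{align*}
This proves (c).

We have $|\omega_a(0)-1|\lesssim|\hat\pi-\pi|$. Moreover, $\Delta_a$ is $\zeta$ times a function with $k$ bounded time derivatives, and $\omega_a-\omega_a(0)$ is $\hat\Lambda_c-\Lambda_c$ times such a function. The Cauchy--Schwarz inequality now gives (a), and also $E|B_1(t)|\lesssim t\eps_R\eps_\pi$. So $B_1$ contributes $O(\eps_R\eps_\pi)$ to (b).

The functions $\zeta$ and $\Delta_a$ vanish at zero, and their derivatives of order at most $k$ are $O(\eps_R)$ in $\|\cdot\|_0$. The same holds for $\omega_a-\omega_a(0)$, with $\eps_c$ in place of $\eps_R$. Expand $\partial_t^kB_2$ by the Leibniz rule. Each term contains one factor of size $\eps_R$ and another of size $\eps_R$ or $\eps_c$, possibly under the integral, and its remaining factors are bounded. A term that contains a $k$th derivative of $\zeta$, $\Delta_a$, $Q_a$ or $\hat q_a$ also contains an undifferentiated factor $\zeta$ or $\omega_a-\omega_a(0)$. Such a term is $O(\gamma t)$ in $L^1(P_Z)$. Every other term can be differentiated once more, and its derivative is $O(\gamma)$ in $L^1(P_Z)$.

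Hence $g(t)=EB_2(t)$ satisfies $|g^{(k)}(t)-g^{(k)}(0)|\lesssim\gamma t$, and $g(0)=g'(0)=0$. So $g(t)/t$ is a linear combination of $t,\dots,t^{k-1}$ plus $O(\gamma t^k)$. Since $\sum_{j=1}^k(-1)^{j-1}\binom kjj^m=0$ for $1\le m<k$, part (b) follows.
\end{proof}

For the lower bounds we use \emph{populations} with two hidden types. Given $Z$, a subject is of type $+$ or $-$, with probabilities that may depend on $Z$. The subject then follows model \eqref{model} with a common $\beta$ and with nuisance parameter $\eta_+$ or $\eta_-$. The law $\bar P$ of the observed data need not belong to the model. A \emph{selection} from the population is a law in model \eqref{model}, with the same $\beta$ and $P_Z$, whose nuisance parameter agrees at each $z$ with either $\eta_+$ or $\eta_-$. The next lemma is the fine partition argument of \citet{rritov}.

\begin{lemma}\label{lem:types}
Let $P_Z$ be atomless. For each $n$, $\bar P^{\,n}$ is a limit in total variation of mixtures of $n$-fold products of selections. Suppose that two populations have parameters that differ by $d$, and Kullback--Leibler divergence $\KL\le1/(8n)$. Then for any estimator $\check\beta$, some selection from one of them has $P(|\check\beta-\beta|\ge|d|/2)\ge1/3$.
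\end{lemma}

\begin{proof}
Partition the covariate space into $m$ cells of probability $1/m$, and draw an independent uniform variable for each cell. Use $\eta_+$ at $z$ if the variable of its cell is below $P(+\mid Z=z)$, and use $\eta_-$ otherwise. If $Z_1,\dots,Z_n$ fall in different cells, the conditional law of the sample, averaged over the uniform variables, is the same as under $\bar P^{\,n}$. The total variation distance is thus at most $n^2/(2m)$.

By Pinsker's inequality the $n$-fold products of the two populations are within $1/4$ in total variation. Their two error probabilities therefore add up to at least $3/4$. One of them is at least $3/8$, and taking $m$ large completes the proof.
\end{proof}

The populations compared below have the same law of $(A,Z)$ and the same observable censoring hazard. Their observable failure hazards $\bar\lambda$ and $\tilde\lambda$ are bounded and bounded away from zero. The counting process likelihood then gives
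\begin{equation}\label{kl}
\KL=E\int_0^1Y\{\bar\lambda\log(\bar\lambda/\tilde\lambda)-\bar\lambda+\tilde\lambda\}\,dt\lesssim E\int_0^1(\bar\lambda-\tilde\lambda)^2\,dt .
\end{equation}
Write $\|\cdot\|_\infty$ for the norm $\|\cdot\|$ with the supremum over $z$ in place of the $L^2(P_Z)$ norm.

\begin{lemma}\label{lem:pairs}
Let $(\beta^*,\eta^*)$ satisfy Assumption \ref{ass}, with $0<|\beta^*|<K$. There is $c_0>0$ such that, for all $\sigma,\kappa,h\in(0,c_0]$, each case below is realized by two populations with parameters $\beta^*$ and $\beta^*+d$. All types satisfy $\|r-r^*\|_\infty\lesssim\sigma$. Unless stated otherwise, they have $\pi=\pi^*$ and $\lambda_c=\lambda_c^*$.
\begin{enumerate}
\item[(i)] $d=c_0\sigma^2h^k$ and $\KL\lesssim d^2h$.
\item[(ii)] If $\lambda_c^*$ is interior: $d=\sigma\kappa h^k$, $\|\lambda_c-\lambda_c^*\|_\infty\lesssim\kappa$ and $\KL\lesssim d^2h$.
\item[(iii)] $d=\sigma\kappa$, $\|\pi-\pi^*\|_\infty\lesssim\kappa$ and $\KL=0$.
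\item[(iv)] If $k=1$: $|d|=\sigma^2h$, and the first population is the model at $(\beta^*,\eta^*)$. For the uncensored data $(\min(T,1),A,Z)$, the likelihood ratio of the second to the first is $1+\chi$, with $|\chi|\lesssim|d|\,1\{T\le Kh\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build all baselines as functions of $x=R^*(t,z)\in[0,K]$. A bound on derivatives in $x$ up to order $k$ gives the same bound, up to a constant, on derivatives in $t$. Note also that $x\le h$ implies $t\le Kh$. Fix a smooth function $\vartheta$ with values in $[0,1]$ that is $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$, and put $\vartheta_h=\vartheta(x/h)$. Then $|\partial_x^j\vartheta_h|\lesssim x^{-j}1\{x\ge h/2\}$ for $0\le j\le k$.

\medskip\noindent
(i) We offset the change in $\beta$ by a change in the spread between the types. Let the types be equally likely, with baselines $m\pm\sqrt w$. At parameter $b$, the survival functions of the population in the two arms are
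\[
\Phi(b,m,w)=\Big(\tfrac12\sum_\pm\Psi\{e^{-ba}(m\pm\sqrt w)\}\Big)_{a=0,1}.
\]
The sum is even and analytic in $\sqrt w$, so $\Phi$ extends smoothly to small negative $w$. At $w=0$, row $a$ of its Jacobian in $(m,w)$ is a nonzero multiple of
\[
\left(1,\ -\frac{1+\rho}{2(e^{ba}+\rho m)}\right).
\]
The Jacobian is therefore nonsingular when $b\ne0$. By the implicit function theorem and the compactness of $[0,K]$, for small $|\sigma|$ and $|d|$ the equation
\begin{equation}\label{match}
\Phi(\beta^*+d,m,w)=\Phi(\beta^*,x,\sigma^2x^2)
\end{equation}
has a unique solution $(m,w)$ near $(x,0)$, and it is smooth in $(x,\sigma,d)$. The solution is $(x,\sigma^2x^2)$ when $d=0$, and $(0,0)$ when $x=0$. Hence $m=x+xd\,m_1$ and $w=\sigma^2x^2+xd\,w_1$, where $m_1$ and $w_1$ are smooth with bounded derivatives.

The first population has parameter $\beta^*$ and baselines $(1\pm\sigma)x$. The second has parameter $\beta^*+d$ and baselines
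\begin{equation}\label{alt}
\tilde R_\pm=x+xd\,\vartheta_h^2m_1\pm\big(\sigma^2x^2+xd\,\vartheta_h^2w_1\big)^{1/2}.
\end{equation}
By \eqref{match}, their survival functions agree for $x\ge h$. For $x\le h$, the arguments of $\Phi$ and their first derivatives in $x$ differ by $O(|d|)$. The densities and the hazards therefore differ by $O(|d|)$, and only for $t\le Kh$. Now \eqref{kl} gives $\KL\lesssim d^2h$.

It remains to bound $\tilde R_\pm-x$. With $d=c_0\sigma^2h^k$, the derivatives of $xd\,\vartheta_h^2m_1$ up to order $k$ are $O(h^{1-k}d)=O(\sigma^2)$. The square root in \eqref{alt} is $\sigma x(1+g)^{1/2}$, where $g=c_0h^k\vartheta_h^2w_1/x$ satisfies
\[
|\partial_x^jg|\lesssim c_0h^kx^{-1-j}1\{x\ge h/2\},\qquad 0\le j\le k .
\]
For small $c_0$ we have $|g|\le1/2$, and the chain rule gives the same bounds for $(1+g)^{1/2}-1$. The $j$th derivative of $\sigma x\{(1+g)^{1/2}-1\}$ is then $O(\sigma h^kx^{-j})$ on $x\ge h/2$, and zero elsewhere. This is $O(\sigma)$ for $j\le k$.

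\medskip\noindent
(ii) We offset the change in $\beta$ by censoring the types at different rates. Both populations have equally likely types with baselines $(1\pm\sigma)x$. The censoring hazard is $\lambda_c^*$ except in arm $1$ of the second population, so arm $0$ is the same in both. In arm $1$, at parameter $b$, the failure hazards of the types are $r^*\mu_\pm(b)$, where
\[
\mu_\pm(b)=\frac{1\pm\sigma}{e^b+\rho(1\pm\sigma)x},\qquad
\mu_+(b)-\mu_-(b)=\frac{2\sigma e^b}{\prod_\pm\{e^b+\rho(1\pm\sigma)x\}} .
\]
If the types are censored at the same rate, the fraction of type $+$ among those at risk is
\[
v(b)=\frac{\Psi\{e^{-b}(1+\sigma)x\}}{\sum_\pm\Psi\{e^{-b}(1\pm\sigma)x\}},
\]
which is bounded away from $0$ and $1$. The observable failure hazard is then $r^*\bar\mu(b)$, with $\bar\mu=v\mu_++(1-v)\mu_-$. Now set $b=\beta^*+d$ and
\[
\tilde v=v(b)+\vartheta_h\frac{\bar\mu(\beta^*)-\bar\mu(b)}{\mu_+(b)-\mu_-(b)},\qquad s=-\partial_t\{\logit\tilde v-\logit v(b)\}.
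\]
The function $\tilde v-v(b)$ vanishes at time zero, and its derivatives up to order $k$ are $O\{d/(\sigma h^k)\}=O(\kappa)$. So $\|s\|_\infty\lesssim\kappa$.

In arm $1$ of the second population, give type $+$ the censoring hazard $\lambda_c^*+(1-\tilde v)s$, and type $-$ the censoring hazard $\lambda_c^*-\tilde vs$. Both are positive for small $c_0$. They differ by $s$, so the fraction of type $+$ among those at risk has logit equal to $\logit v(b)-\int_0^ts\,du=\logit\tilde v$. The observable censoring hazard is therefore $\lambda_c^*$. The observable failure hazard is
\[
r^*\{\tilde v\mu_+(b)+(1-\tilde v)\mu_-(b)\}=r^*\{\vartheta_h\bar\mu(\beta^*)+(1-\vartheta_h)\bar\mu(b)\}.
\]
It equals that of the first population for $x\ge h$, and differs from it by $O(d)$ elsewhere. Now apply \eqref{kl}.

\medskip\noindent
(iii) We offset the change in $\beta$ by confounding. Both populations have $P(A=1\mid Z)=\pi^*$ and baselines $x\{1\pm u(x)\}$, with $u$ to be chosen. In the first, the types are equally likely in each arm. In the second, they are equally likely in arm $0$ and have probabilities $(1\pm\kappa)/2$ in arm $1$. Equivalently, the types have probabilities $(1\pm\kappa\pi^*)/2$ given $Z$, and propensity scores $\pi^*(1\pm\kappa)/(1\pm\kappa\pi^*)=\pi^*+O(\kappa)$. The two observed laws coincide if
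\[
\sum_\pm(1\pm\kappa)\Psi\{e^{-\beta^*-d}x(1\pm u)\}-\sum_\pm\Psi\{e^{-\beta^*}x(1\pm u)\}=0 .
\]
Separating the terms that contain $\kappa$, we can write the left side as $x(d\,E_1-\kappa uE_2)$, with $E_1$ and $E_2$ smooth in $(x,u,d)$. The function $E_2$ is bounded away from zero, because $\Psi$ has a strictly negative derivative. With $d=\sigma\kappa$ it suffices to solve $uE_2=\sigma E_1$. The implicit function theorem gives a solution that is smooth in $(x,\sigma,d)$ and vanishes when $\sigma=0$. Its derivatives in $x$ up to order $k$ are therefore $O(\sigma)$.

\medskip\noindent
(iv) Use the construction in (i) with $\sigma$ replaced by $0$. Differentiating \eqref{match} in $d$ at $d=0$ gives
\[
w_1=\frac{2(1+\rho x)(e^{\beta^*}+\rho x)}{(1+\rho)(e^{\beta^*}-1)}\qquad\text{at }d=0 .
\]
Take $|d|=\sigma^2h$, with $d$ of the same sign as $\beta^*$. Then $w_1d>0$, $|w_1|$ is bounded away from zero, and the square root in \eqref{alt} is $\vartheta_h(xw_1d)^{1/2}$. Its first derivative in $x$ is $O\{(|d|/h)^{1/2}\}=O(\sigma)$, and that of $xd\,\vartheta_h^2m_1$ is $O(|d|)$. As in (i), the survival functions agree for $t\ge Kh$, and the densities differ by $O(|d|)$ before that time. The density of $T$ in the first population is bounded away from zero on $[0,1]$, which gives the bound on $\chi$.
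\end{proof}

\end{document}
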